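\documentclass[11pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[hidelinks]{hyperref}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prob}[theorem]{Problem}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Inf}{\mathrm{Inf}}

\title{An Ehrhard-Type Inequality and Limit Laws for Matroids on the Hypercube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By Ehrhard's inequality, the Gaussian measure of a translated convex set becomes a concave function of the translation after applying the Gaussian quantile function $\Phi^{-1}$. We prove an exact counterpart on the hypercube. Let $X\in\{0,1\}^n$ have independent coordinates with $\Prob[X_i=1]=1-e^{-\lambda_i}$, and let $f$ be a nonconstant increasing Boolean function. Then
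\[
\lambda\longmapsto \Phi^{-1}\big(\E[f(X)]\big)
\]
is concave if and only if the Hamming distance to $\{f=1\}$ is supermodular, that is, if and only if $f$ is the indicator of the spanning sets of a matroid. The function $\Phi^{-1}$ is optimal, and the result strengthens the log-concavity of the basis polynomial of a matroid. We deduce that the scaling limits of spanning times of matroids under exponential clocks are exactly the convex nondecreasing functions of one Gaussian variable. We also show that, for every matroid and every product measure, the rank of $X$ is within a universal constant, in Wasserstein distance, of a concave function of one Gaussian variable. The proof is a maximum principle for second-order discrete derivatives along a semigroup.
\vspace{10pt}

\noindent\textbf{Keywords:} Ehrhard inequality, Submodular, Matroids, Influences, Semigroup, Threshold windows

\vspace{10pt}

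\noindent\textbf{Mathematics Subject Classification:} 60E15; 05B35; 06E30; 60C05
\end{abstract}

\section{Introduction}
For $\lambda\in[0,\infty)^n$, let $\mu_\lambda$ be the product measure on $\{0,1\}^n$ under which coordinate $i$ equals $1$ with probability $p_i=1-e^{-\lambda_i}$, and let $\E_\lambda$ denote its expectation. The uniform measure corresponds to $\lambda_i=\log2$. If $X\sim\mu_\lambda$ and $X'\sim\mu_{\lambda'}$ are independent, then their coordinatewise maximum $X\vee X'$ has law $\mu_{\lambda+\lambda'}$. Thus $\lambda$ is additive, like the mean of a Gaussian vector. Throughout, $Z$ is a standard Gaussian variable with density $\varphi$ and distribution function $\Phi$. Points of the cube are identified with subsets of $[n]$.

\begin{defn}
A function $f:\{0,1\}^n\to\R$ is \emph{increasing} if $f(x)\le f(y)$ whenever $x\le y$ coordinatewise. It is \emph{supermodular} if $f(x\wedge y)+f(x\vee y)\ge f(x)+f(y)$ for all $x,y$, and \emph{submodular} if $-f$ is supermodular.
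\end{defn}

In response to a problem of Kalai, Keller and Mossel~\cite{KKM}, Chang and Chen~\cite{CC} proved that, under the uniform measure, the covariance of two supermodular functions is at least the inner product of their Level-1 parts. In Gaussian space, Hu~\cite{Hu} proved the same inequality for convex functions. This suggests asking how much of the Gaussian theory of convexity survives on the cube. A central result of that theory is Ehrhard's inequality~\cite{Ehrhard}. It implies that if $K\subseteq\R^n$ is convex and $G$ is a standard Gaussian vector with $0<\Prob[G\in K]<1$, then
\[
m\longmapsto\Phi^{-1}\big(\Prob[m+G\in K]\big)\quad\text{is concave on }\R^n.
\]

\begin{prob}\label{prob:main}
For which increasing $f:\{0,1\}^n\to\{0,1\}$ is $\lambda\mapsto\Phi^{-1}(\E_\lambda[f])$ concave?
\end{prob}

Imposing the sign condition on $f$ itself leaves very few functions: a nonconstant increasing Boolean function is supermodular only if it is a conjunction, and submodular only if it is a disjunction. However, a nonempty closed subset of $\R^n$ is convex exactly when its distance function is convex, and this description carries over.

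\begin{defn}
A nonconstant increasing $f:\{0,1\}^n\to\{0,1\}$ is \emph{matroidal} if the Hamming distance from $x$ to the set $\{f=1\}$ is a supermodular function of $x$.
\end{defn}

Equivalently, $\{f=1\}$ is the family of spanning sets of a matroid of positive rank (Fact~\ref{fact:matroidal}). Examples include Hamming balls, connectivity of a random subgraph of a connected graph, and unique decodability of a linear code after erasures. Our main result solves Problem~\ref{prob:main}.

\begin{theorem}\label{thm:main}
Let $f:\{0,1\}^n\to\{0,1\}$ be nonconstant and increasing. The following are equivalent:
\begin{itemize}
\item[(1)] $f$ is matroidal;
\item[(2)] $\lambda\mapsto\Phi^{-1}(\E_\lambda[f])$ is concave on $(0,\infty)^n$;
\item[(3)] $\lambda\mapsto\log\E_\lambda[f]$ is concave on $(0,\infty)^n$.
\end{itemize}
\end{theorem}

The function $\Phi^{-1}$ cannot be improved. Suppose that $\Psi$ is continuous and increasing, and that $\Psi(\E_\lambda[f])$ is concave for every matroidal $f$. The central limit theorem for majority shows that $\Psi\circ\Phi$ is concave, so the statement for $\Psi$ follows from (2).

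We derive Theorem~\ref{thm:main} from a local criterion for real-valued functions. Put
\[
D_iF(x):=F(x\vee e_i)-F(x),\qquad
\kappa(y):=\frac{\Phi^{-1}(y)}{\varphi(\Phi^{-1}(y))}\quad(0<y<1).
\]
When $0<F(x)<1$, define the symmetric matrix
\begin{equation}\label{eq:Q}
Q_F(x):=\Big(D_iD_jF(x)+\kappa(F(x))\,D_iF(x)\,D_jF(x)\Big)_{i,j\in[n]}.
\end{equation}

\begin{theorem}\label{thm:local}
Let $F:\{0,1\}^n\to(0,1)$ be increasing. Then $\lambda\mapsto\Phi^{-1}(\E_\lambda[F])$ is concave on $[0,\infty)^n$ if and only if $Q_F(x)$ is negative semidefinite for every $x\in\{0,1\}^n$.
\end{theorem}

Theorem~\ref{thm:main} has two direct consequences for influences. In the next statement, $\E$, the influences and the Fourier coefficients refer to the uniform measure.

\begin{cor}\label{cor:influence}
Let $f,g:\{0,1\}^n\to\{0,1\}$ be matroidal.
\begin{itemize}
\item[(a)] If $\E[f]\le\frac12$, and $p_i=\frac12-\varepsilon$ for all $i$, where $0<\varepsilon<\frac12$, then
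\[
\E_\lambda[f]\le\Phi\Big(-\varepsilon\sum_{i=1}^n\Inf_i[f]\Big).
\]
\item[(b)] If $\E[f],\E[g]\ge\frac12$, then
\[
\sum_{|S|=2}\hat f(S)\hat g(S)\ge-\frac18\sum_{i=1}^n\Inf_i[f]\Inf_i[g].
\]
\end{itemize}
\end{cor}

\begin{remark}
In (a), the total influence at a single point controls the whole lower part of the threshold curve. Part (b) is a one-sided, log-free form of Talagrand's comparison of Levels 1 and 2~\cite{Talagrand}. It does not give a log-free bound for the full covariance, which fails for majority against a large Hamming ball.
\end{remark}

Next we consider limit laws. Let $M$ be a matroid of positive rank on $[n]$, and let $\omega_1,\dots,\omega_n$ be independent exponential variables with arbitrary positive rates. The \emph{spanning time} is
\[
\tau(M):=\min\big\{t:\{i:\omega_i\le t\}\text{ spans }M\big\}.
\]
For general increasing Boolean functions, Ahlberg and Steif~\cite{AS} showed that every nondegenerate law is a scaling limit of the threshold window. For matroids, we determine exactly which laws occur.

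\begin{theorem}\label{thm:window}
Every spanning time $\tau(M)$ has the law of $\psi(Z)$ for some convex nondecreasing $\psi:\R\to\R$. A probability law on $\R$ is the weak limit of a sequence $(\tau(M_N)-a_N)/b_N$, with $a_N\in\R$ and $b_N>0$, if and only if it is of this form. All these limits occur already with rates equal to $1$.
\end{theorem}

The rank of a random set need not be close to Gaussian, even when its variance is large. For instance, a uniform matroid at its threshold gives the limit $\min\{Z,0\}$. Once a concave change of variable is allowed, the error is always bounded. Let $d_W(U,V)$ denote the infimum of $\E|U-V|$ over all couplings of $U$ and $V$.

\begin{theorem}\label{thm:rank}
There is a universal constant $C$ with the following property. Let $r$ be the rank function of a matroid on $[n]$, and let $X\in\{0,1\}^n$ have independent coordinates. Then there is a concave nondecreasing $\psi:\R\to\R$ such that
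\begin{equation}\label{eq:rank}
d_W\big(r(X),\psi(Z)\big)\le C.
\end{equation}
Moreover, $\Prob\big[r(X)\ge\E[r(X)]-C\big]\ge\frac12$.
\end{theorem}

The rank in \eqref{eq:rank} is not normalized. After division by its standard deviation $\sigma$, the error is $C/\sigma$, the order of the Berry--Esseen bound for a binomial variable. For example, the number of clusters in bond percolation on any finite graph, with any edge probabilities, is within $C$ of a convex function of $Z$.

\subsection{Related Work}
Ehrhard~\cite{Ehrhard} proved his inequality for convex sets by symmetrization. Borell~\cite{Borell} extended it to Borel sets using a maximum principle for the heat equation. Its consequences include Kwapie\'n's comparison of the mean and median of a convex function~\cite{Kwapien} and the small deviation inequality of Paouris and Valettas~\cite{PV}. On the cube, first-order inequalities with the Gaussian profile are well known. Bobkov's isoperimetric inequality~\cite{Bobkov} is one, and Tillich and Z\'emor~\cite{TZ} bound the slope of decoding curves on the Gaussian scale. Theorem~\ref{thm:main} concerns the second derivatives. We do not know an earlier exact inequality of this kind.

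The closest results for matroids give weaker forms of concavity. Dughmi, Roughgarden and Yan~\cite{DRY} proved that the expected rank is concave in $\lambda$. Both the parametrization and the block structure of the discrete Hessian used in Section~\ref{sec:boolean} appear in their work. Anari, Oveis Gharan and Vinzant~\cite{AOV} proved that the basis polynomial is log-concave, building on Adiprasito, Huh and Katz~\cite{AHK}. General theories were then developed by Br\"and\'en and Huh~\cite{BH} and by Anari, Liu, Oveis Gharan and Vinzant~\cite{ALOV}. The implication (1)$\Rightarrow$(3) in Theorem~\ref{thm:main} belongs to that circle of ideas. Our main contribution is (1)$\Rightarrow$(2), and its proof uses none of these results.

The method follows Borell in propagating concavity along a semigroup. We test the evolution only on a top eigenvector, as in Hamilton's maximum principle for tensors~\cite{Hamilton}. Eigenvector identities play a similar role in~\cite{ALOV,BH}. Since our semigroup has jumps, the chain rule leaves a remainder that is absent for diffusions. The new point is that this remainder has the right sign for every upward jump (Lemma~\ref{lem:twopoint}).

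The analogy between increasing functions on the cube and convex sets in Gaussian space was developed for correlation inequalities by De, Nadimpalli and Servedio~\cite{DNS}. Eldan~\cite{Eldan} refined Talagrand's inequality in terms of the Level-2 sum in Corollary~\ref{cor:influence}(b). The spectral conjecture and the conjecture of Chv\'atal discussed in~\cite{CC} have since been proved by Chang, Liu and Liu~\cite{CLL1,CLL2}.

\medskip\noindent\emph{Organization.} Section~\ref{sec:prelim} introduces the semigroup and recalls the facts about matroids that we need. Section~\ref{sec:concavity} proves Theorems~\ref{thm:local} and~\ref{thm:main} and Corollary~\ref{cor:influence}. Section~\ref{sec:limit} proves Theorems~\ref{thm:window} and~\ref{thm:rank}, with one calculus estimate deferred to Appendix~\ref{app:estimate}. Section~\ref{sec:conclusion} gives further consequences and two questions.

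\section{Preliminaries}\label{sec:prelim}
\subsection{Discrete Derivatives and the Semigroup}
Let $\partial_iF$ be the value of $F$ at $x_i=1$ minus its value at $x_i=0$, so that $D_iF=(1-x_i)\partial_iF$. Under the uniform measure, put $\hat f(S):=\E[f(x)(-1)^{\sum_{i\in S}x_i}]$, and let $\Inf_i[f]$ be the probability that flipping coordinate $i$ changes $f$. If $f$ is increasing and Boolean, then
\begin{equation}\label{eq:fourier}
\E[D_if]=\tfrac12\Inf_i[f],\qquad \E[D_iD_jf]=\hat f(\{i,j\})\quad(i\ne j).
\end{equation}

The operators $D_i$ commute and satisfy $D_i^2=-D_i$. Hence $\exp(\lambda_iD_i)=\mathrm{id}+(1-e^{-\lambda_i})D_i$, and the semigroup $P_\lambda:=\exp(\sum_i\lambda_iD_i)$ is given by
\[
P_\lambda F(x)=\E[F(x\vee X)],\qquad X\sim\mu_\lambda .
\]
In particular $P_\lambda F(0)=\E_\lambda[F]$. The function $P_\lambda F$ takes values in $[\min F,\max F]$, and it is increasing if $F$ is.

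\begin{fact}\label{fact:hessian}
Suppose that $0<\E_\lambda[F]<1$, and let $u(\lambda):=\Phi^{-1}(\E_\lambda[F])$. Then
\[
\frac{\partial u}{\partial\lambda_i}=\frac{\E_\lambda[D_iF]}{\varphi(u)},\qquad
\nabla^2u=\frac{Q_{P_\lambda F}(0)}{\varphi(u)} .
\]
\end{fact}
\begin{proof}
We have $\frac{\partial}{\partial\lambda_i}P_\lambda F=D_iP_\lambda F=P_\lambda D_iF$. Also $(\Phi^{-1})'=1/\varphi(\Phi^{-1})$ and $(\Phi^{-1})''=\kappa\cdot(\Phi^{-1})'$. Apply the chain rule.
\end{proof}

For $y=\Phi(a)$, direct differentiation gives
\begin{equation}\label{eq:kappa}
\kappa(y)=\frac{a}{\varphi(a)},\qquad \kappa'(y)=\kappa(y)^2+\frac1{\varphi(a)^2}.
\end{equation}
Note that $\kappa(y)$ has the sign of $y-\frac12$, and that $\kappa(y)\to-\infty$ as $y\downarrow0$.

\subsection{Submodular Functions and Matroids}
We refer to Oxley~\cite{Oxley} for the following standard material. A \emph{matroid rank function} is a submodular function $r$ on $\{0,1\}^n$ with $r(0)=0$ and $D_ir\in\{0,1\}$. The rank of the matroid is $R:=r([n])$, and $x$ \emph{spans} if $r(x)=R$. The \emph{free} matroid has $r(x)=\sum_ix_i$. A sum of rank functions on disjoint ground sets is a rank function, called the \emph{direct sum}. So is the \emph{truncation} $\min\{r,k\}$ for an integer $k\ge0$.

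For fixed $x$, let $N_x:=\{i:D_ir(x)=1\}$. The relation $r(x\vee e_i\vee e_j)=r(x)+1$ is an equivalence relation on $N_x$, whose classes are the \emph{parallel classes at $x$}. If $i\notin N_x$, then $D_ir(y)=0$ for all $y\ge x$.

For a family $\mathcal A\subseteq2^{[n]}$ and a set $T\subseteq[n]$, write $\mathcal A/T:=\{S\subseteq[n]\setminus T:S\cup T\in\mathcal A\}$.

\begin{fact}\label{fact:matroidal}
Let $f$ be a nonconstant increasing Boolean function, and let $\mathcal A=\{f=1\}$. The following are equivalent:
\begin{itemize}
\item[(i)] $f$ is matroidal;
\item[(ii)] $\mathcal A$ is the family of spanning sets of a matroid;
\item[(iii)] for every $T$, all minimal members of $\mathcal A/T$ have the same size.
\end{itemize}
\end{fact}
\begin{proof}
Let $d(x)$ be the Hamming distance from $x$ to $\mathcal A$, so that $D_id\in\{0,-1\}$. If $d$ is supermodular, then $d(0)-d$ is a rank function whose spanning sets form $\mathcal A$. Conversely, (ii) gives $d=R-r$, which is supermodular.

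A nonempty down-closed family consists of the independent sets of a matroid if and only if its maximal members inside any given set have equal size. Thus (iii) says that the complements of the members of $\mathcal A$ are the independent sets of a matroid. By matroid duality, this is (ii).
\end{proof}

\section{Gaussian Concavity on the Hypercube}\label{sec:concavity}
\subsection{A Two-Point Inequality}
Consider the first-order Taylor remainder of the function $(y,g)\mapsto\kappa(y)g^2$:
\[
B(y,g;\tilde y,\tilde g):=\kappa(\tilde y)\tilde g^2-\kappa(y)g^2-\kappa'(y)g^2(\tilde y-y)-2\kappa(y)g(\tilde g-g).
\]
This function is not convex, so $B$ takes both signs. We need its sign only along one half-line from each point.

\begin{lemma}\label{lem:twopoint}
Let $0<y\le\tilde y<1$ and $g\in\R$, and put $\tilde g=\big(1-\kappa(y)(\tilde y-y)\big)g$. Then $B(y,g;\tilde y,\tilde g)\ge0$.
\end{lemma}
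\begin{proof}
Write $y=\Phi(a)$ and $\tilde y=\Phi(b)$, so that $a\le b$. Put $\Delta:=\tilde y-y$ and $\ell:=\varphi(a)-a\Delta$. Then $\tilde g=g\ell/\varphi(a)$, and \eqref{eq:kappa} gives
\[
B(y,g;\tilde y,\tilde g)=\frac{g^2}{\varphi(a)^2}\left(\frac{b\ell^2}{\varphi(b)}-a\ell-\Delta\right).
\]
Let $J:=\int_a^b(s-a)\varphi(s)\,ds\ge0$. Since $\varphi'(s)=-s\varphi(s)$, we have
\[
\ell=\varphi(b)+J,\qquad \Delta=(b-a)\varphi(b)+\int_a^bs(s-a)\varphi(s)\,ds,
\]
where the second identity is an integration by parts. Substituting both, we obtain
\begin{equation}\label{eq:twopoint}
\frac{b\ell^2}{\varphi(b)}-a\ell-\Delta=\int_a^b(s-a)(b-s)\varphi(s)\,ds+J\left(b-a+\frac{bJ}{\varphi(b)}\right).
\end{equation}
The integral is nonnegative, and so is the last bracket if $b\ge0$. If $b<0$, then $|b|\le|s|$ on $[a,b]$, and therefore
\[
|b|J\le(b-a)\int_a^b|s|\varphi(s)\,ds\le(b-a)\varphi(b).
\]
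So the last bracket in \eqref{eq:twopoint} is nonnegative in this case too.
\end{proof}

\subsection{A Maximum Principle and the Proof of Theorem~\ref{thm:local}}
We write $Q\preceq0$ if the matrix $Q$ is negative semidefinite.

\begin{prop}\label{prop:preserve}
Let $F:\{0,1\}^n\to(0,1)$ be increasing, with $Q_F(x)\preceq0$ for all $x$. Then $Q_{P_\lambda F}(x)\preceq0$ for all $x$ and all $\lambda\in[0,\infty)^n$.
\end{prop}
\begin{proof}
Fix $\lambda$ and put $G_t:=P_{t\lambda}F$ for $0\le t\le1$. For $v\in\R^n$ let $D_v:=\sum_iv_iD_i$, and define
\[
q_t(x,v):=v^{\mathsf T}Q_{G_t}(x)v=D_v^2G_t(x)+\kappa(G_t(x))\big(D_vG_t(x)\big)^2,
\qquad
m(t):=\max_{x}\max_{|v|=1}q_t(x,v).
\]
The matrix $Q_{G_t}(1,\dots,1)$ is zero. Hence $m(t)\ge0$, and $m(0)=0$ by hypothesis. All values of $G_t$ lie in the compact interval $[\min F,\max F]\subset(0,1)$. So $q_t(x,v)$ and its derivative in $t$ are bounded uniformly in $t$, $x$ and unit $v$. In particular, $m$ is bounded and Lipschitz.

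Let $t\in(0,1)$ be a point where $m$ is differentiable, and let $(x,v)$ attain the maximum at this time. The function $s\mapsto m(s)-q_s(x,v)$ has a minimum at $t$, so $m'(t)=\frac{\partial}{\partial t}q_t(x,v)$. Set
\[
y:=G_t(x),\qquad g:=D_vG_t(x),\qquad y_i:=G_t(x\vee e_i),\qquad g_i:=D_vG_t(x\vee e_i).
\]
Since $\frac{\partial}{\partial t}G_t=\sum_i\lambda_iD_iG_t$ and the $D_i$ commute,
\begin{align*}
m'(t)&=\sum_{i=1}^n\lambda_i\Big(D_v^2G_t(x\vee e_i)-D_v^2G_t(x)+\kappa'(y)g^2(y_i-y)+2\kappa(y)g(g_i-g)\Big)\\
&=\sum_{i=1}^n\lambda_i\Big(q_t(x\vee e_i,v)-q_t(x,v)-B(y,g;y_i,g_i)\Big).
\end{align*}
By the maximality of $(x,v)$, it follows that
\begin{equation}\label{eq:mprime}
m'(t)\le-\sum_{i=1}^n\lambda_iB(y,g;y_i,g_i).
\end{equation}

Maximality also shows that $Q_{G_t}(x)v=m(t)v$. The $i$-th coordinate of this identity reads
\[
(g_i-g)+\kappa(y)(y_i-y)g=m(t)v_i .
\]
Thus $g_i=\tilde g_i+m(t)v_i$, where $\tilde g_i:=\big(1-\kappa(y)(y_i-y)\big)g$. Since $G_t$ is increasing, we have $y_i\ge y$, and Lemma~\ref{lem:twopoint} gives $B(y,g;y_i,\tilde g_i)\ge0$.

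The function $B$ is smooth, and all the arguments above lie in a compact subset of its domain that depends only on $F$. Therefore $B(y,g;y_i,g_i)\ge-C_Fm(t)$, with $C_F$ independent of $t$. By \eqref{eq:mprime},
\[
m'(t)\le C_F\Big(\sum_i\lambda_i\Big)m(t)\quad\text{for almost every }t.
\]
As $m(0)=0$, Gr\"onwall's inequality gives $m(1)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
If $Q_F(x)\preceq0$ for all $x$, concavity follows from Proposition~\ref{prop:preserve} and Fact~\ref{fact:hessian}.

Conversely, concavity gives $Q_{P_\lambda F}(0)\preceq0$ for all $\lambda$. Fix $x$, take $\lambda=tx$, and let $t\to\infty$. Then $P_\lambda F\to F(\,\cdot\vee x)$, so $Q_{P_\lambda F}(0)\to Q_F(x)$.
\end{proof}

\subsection{The Boolean Case and the Proof of Theorem~\ref{thm:main}}\label{sec:boolean}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{(1) $\Rightarrow$ (2).} By Fact~\ref{fact:matroidal}, $f$ is the indicator of $\{r=R\}$ for a rank function $r$ with $R\ge1$. Fix $\varepsilon\in(0,\frac12)$. We construct a nondecreasing sequence $(w_k)_{k\ge0}$ in $(0,1)$ such that
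\begin{equation}\label{eq:sequence}
\theta_k:=w_{k+2}-2w_{k+1}+w_k+\kappa(w_k)(w_{k+1}-w_k)^2\le0\qquad(k\ge0).
\end{equation}
Put $w_k:=1-\varepsilon$ for $k\ge R$, and $w_{R-1}:=\varepsilon$. Then $\theta_k=0$ for $k\ge R$, and $\theta_{R-1}<0$ because $\kappa(\varepsilon)<0$. For $k=R-2,\dots,0$ in turn, choose $w_k\in(0,w_{k+1})$ so small that \eqref{eq:sequence} holds. This is possible since $\kappa(y)\to-\infty$ as $y\downarrow0$.

The function $F(x):=w_{r(x)}$ is increasing and satisfies $|F-f|\le\varepsilon$.

\begin{claim}
$Q_F(x)\preceq0$ for every $x$.
\end{claim}
\begin{proof}
Let $k=r(x)$. The rows and columns of $Q_F(x)$ indexed outside $N_x$ vanish. For $i,j\in N_x$, possibly equal, we have $D_iF(x)=w_{k+1}-w_k$ and
\[
D_iD_jF(x)=F(x\vee e_i\vee e_j)-2w_{k+1}+w_k .
\]
Here $F(x\vee e_i\vee e_j)$ is $w_{k+1}$ if $i$ and $j$ lie in the same parallel class at $x$, and $w_{k+2}$ otherwise. Summing over the parallel classes $K$, we get
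\[
v^{\mathsf T}Q_F(x)v=\theta_k\Big(\sum_{i\in N_x}v_i\Big)^2-(w_{k+2}-w_{k+1})\sum_K\Big(\sum_{i\in K}v_i\Big)^2\le0.\qedhere
\]
\end{proof}

By Theorem~\ref{thm:local}, $\Phi^{-1}(\E_\lambda[F])$ is concave. Since $0<\E_\lambda[f]<1$ on $(0,\infty)^n$, letting $\varepsilon\to0$ proves (2).

\emph{(2) $\Rightarrow$ (3).} The function $\log\Phi$ is concave and increasing.

\emph{(3) $\Rightarrow$ (1).} Suppose that $f$ is not matroidal, and let $\mathcal A=\{f=1\}$. We use the following observation: if $A$ is minimal in $\mathcal A/T$ and $U\subseteq A$, then $A\setminus U$ is minimal in $\mathcal A/(T\cup U)$.

By Fact~\ref{fact:matroidal}, some $\mathcal A/T$ has minimal members $A,A'$ with $|A|<|A'|$. Choose $T,A,A'$ with $|A|+|A'|$ as small as possible. By the observation, $A\cap A'=\emptyset$. Also $A\ne\emptyset$, since $A'$ is minimal.

Fix $l\in A$. In $\mathcal A/(T\cup\{l\})$, the set $A\setminus\{l\}$ is minimal, and $A'$ contains a minimal member $A''$. The sizes of these two minimal members have sum less than $|A|+|A'|$, so they are equal. Thus $|A''|=|A|-1\le|A'|-2$.

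Choose $U$ with $A''\subseteq U\subseteq A'$ such that $A'\setminus U=\{i,j\}$ has two elements. In $\mathcal A/(T\cup U)$, the set $\{i,j\}$ is a minimal member, and $\{l\}$ is a member. Set the coordinates in $T\cup U$ to $1$, and the remaining coordinates other than $i,j,l$ to $0$. Then $f$ restricts to $x_l\vee(x_i\wedge x_j)$.

Take $\lambda_l=\log2$ and $\lambda_i=\lambda_j=t$. Let the other parameters tend to $\infty$ on $T\cup U$ and to $0$ elsewhere. Then $\E_\lambda[f]\to\frac12+\frac12(1-e^{-t})^2$. The logarithm of this limit is strictly convex near $t=0$, so (3) fails.
\end{proof}

\subsection{Influences and a Log-Free Level-2 Bound}
\begin{proof}[Proof of Corollary~\ref{cor:influence}]
(a) Let $a:=\Phi^{-1}(\E[f])\le0$. A concave function lies below its tangent planes. By Theorem~\ref{thm:main}, Fact~\ref{fact:hessian} and \eqref{eq:fourier},
\[
\Phi^{-1}(\E_\lambda[f])\le a+\frac1{2\varphi(a)}\sum_{i=1}^n\Inf_i[f]\,(\lambda_i-\log2).
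\]
It remains to note that $2\varphi(a)\le1$ and $\lambda_i-\log2=-\log(1+2\varepsilon)\le-\varepsilon$.

(b) Let $H_f:=(\E[D_iD_jf])_{i,j}$. Since $\kappa(\E[f])\ge0$, Theorem~\ref{thm:main} and Fact~\ref{fact:hessian} give $H_f\preceq0$. Likewise $H_g\preceq0$. By \eqref{eq:fourier} and $D_i^2=-D_i$,
\[
0\le\operatorname{tr}(H_fH_g)=2\sum_{|S|=2}\hat f(S)\hat g(S)+\frac14\sum_{i=1}^n\Inf_i[f]\Inf_i[g].\qedhere
\]
\end{proof}

\section{Limit Laws}\label{sec:limit}
\subsection{Threshold Windows and the Proof of Theorem~\ref{thm:window}}
The restriction on the limit laws follows quickly from Theorem~\ref{thm:main}. To realize every admissible law, we combine a free matroid, which supplies the Gaussian fluctuation, with matroids whose rank grows almost deterministically.

\begin{proof}[Proof of Theorem~\ref{thm:window}]
Let $\lambda$ be the vector of rates, and let $f$ be the indicator of the spanning sets of $M$. Then $\Prob[\tau(M)\le t]=\E_{t\lambda}[f]$. By Theorem~\ref{thm:main}, the function $t\mapsto\Phi^{-1}(\E_{t\lambda}[f])$ is a concave increasing bijection from $(0,\infty)$ onto $\R$. Its inverse $\psi$ is convex and increasing, and $\tau(M)$ has the law of $\psi(Z)$.

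It follows that the quantile function of $(\tau(M_N)-a_N)/b_N$, composed with $\Phi$, is convex. Under weak convergence, quantile functions converge outside a countable set. The quantile function of the limit, composed with $\Phi$, is therefore nondecreasing on $\R$ and convex on a dense set, and hence convex.

For the converse, note that the set of limit laws obtained with unit rates is weakly closed and invariant under increasing affine maps. Every convex nondecreasing function is a pointwise limit of convex piecewise linear functions with finitely many pieces, all of positive slope. So we may assume that $\psi$ is of this kind. After rescaling, its inverse has the form
\[
u(s)=c+s+\sum_{j=1}^md_j\min\{s-s_j,0\},\qquad d_j>0 .
\]
We construct matroids $M_N$ such that, with unit rates, $\Prob[\tau(M_N)\le\log2+s/N]\to\Phi(u(s))$ for every fixed $s$. Below, all ranks are evaluated at the set $\{i:\omega_i\le\log2+s/N\}$, and $o_{\Prob}(N)$ denotes a term that tends to $0$ in probability after division by $N$.

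First take a free matroid on $N^2$ elements. Its rank $r_0$ is binomial with success probability $1-\frac12e^{-s/N}$. Hence
\[
r_0=\frac{N^2}2+\frac N2(s+Z_N),
\]
where $Z_N$ converges in law to $Z$.

Next put $L:=\lfloor\sqrt N\rfloor$. For $1\le j\le m$, put $n_j:=\lceil d_jN^22^L/(2L)\rceil$ and $\nu_j:=n_j2^{-L}$. Take $n_j$ disjoint blocks of $L$ elements each, and let $r_j$ count the blocks that contain a selected element. This is a matroid rank function. The number $n_j-r_j$ of empty blocks is binomial, with mean
\[
\nu_je^{-Ls/N}=\nu_j-\frac N2d_js+O(L)
\]
and variance $O(N^2/L)$. Thus $r_j=n_j-\nu_j+\frac N2d_js+o_{\Prob}(N)$. Truncate $r_j$ at $k_j:=\lfloor n_j-\nu_j+\frac N2d_js_j\rfloor$, which lies in $[0,n_j]$ for large $N$. This gives
\[
\min\{r_j,k_j\}=k_j+\frac N2d_j\min\{s-s_j,0\}+o_{\Prob}(N).
\]

Let $M_N$ be the direct sum of the free matroid and these $m$ truncations, itself truncated at
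\[
k:=\Big\lfloor\frac{N^2}2+\sum_{j=1}^mk_j-\frac N2c\Big\rfloor .
\]
It does not depend on $s$, and it has rank $k\ge1$ for large $N$. The selected set spans $M_N$ exactly when
\[
r_0+\sum_{j=1}^m\min\{r_j,k_j\}-k=\frac N2\big(Z_N+u(s)\big)+o_{\Prob}(N)
\]
is nonnegative. The probability of this event tends to $\Phi(u(s))=\Prob[\psi(Z)\le s]$.
\end{proof}

\subsection{A Three-Term Inequality and the Proof of Theorem~\ref{thm:rank}}
Adding free elements converts concavity in $\lambda$ into an inequality between consecutive values of the rank.

\begin{prop}\label{prop:threeterm}
Let $r$ be the rank function of a matroid of rank $R$, let $X\sim\mu_\lambda$ with $\lambda\in(0,\infty)^n$, and put $h_k:=\Prob[r(X)\ge k]$ for $k\in\mathbb Z$. Then, for $1\le k\le R$,
\begin{equation}\label{eq:threeterm}
h_{k-2}-2h_{k-1}+h_k+\kappa(h_k)(h_{k-1}-h_k)^2\le0 .
\end{equation}
\end{prop}
\begin{proof}
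Take the direct sum with a free matroid on $N$ elements, each with parameter $s/N$, and truncate at $k$. As $N\to\infty$, the spanning probability tends to
\[
H(s):=\sum_{j\ge0}e^{-s}\frac{s^j}{j!}\,h_{k-j}.
\]
Since $0<h_k<1$, we have $0<H(s)<1$ for all $s\ge0$. By Theorem~\ref{thm:main}, $\Phi^{-1}\circ H$ is concave on $(0,\infty)$. It is smooth up to $s=0$, so $H''(0)+\kappa(H(0))H'(0)^2\le0$. This is \eqref{eq:threeterm}.
\end{proof}

The next lemma shows that \eqref{eq:threeterm} forces convexity up to a summable error. It is proved in Appendix~\ref{app:estimate}.

\begin{lemma}\label{lem:slope}
There is a universal constant $C_0$ with the following property. Let $-\infty<a<b<c\le\infty$, put $\pi:=\Phi(b)-\Phi(a)$, and suppose that
\begin{equation}\label{eq:slopehyp}
\Phi(c)-\Phi(b)\le\pi\Big(1-\frac{a\pi}{\varphi(a)}\Big).
\end{equation}
Then, with the convention $1/\infty=0$,
\[
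\Big(\frac1{b-a}-\frac1{c-b}\Big)\frac{\varphi(b)}{1+b^2}\le C_0\,\pi .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Fixing a coordinate turns $r$ into a constant plus another rank function. We may therefore assume that $0<p_i<1$ for all $i$. We may also assume that $R\ge2$, since otherwise a constant $\psi$ works with $C=1$.

The variable $Y:=R-r(X)$ takes each value $j\in\{0,\dots,R\}$ with some probability $\pi_j>0$. Put $z_j:=\Phi^{-1}(\Prob[Y\le j])$, so that
\[
-\infty=z_{-1}<z_0<\dots<z_{R-1}<z_R=\infty .
\]
Couple $Y$ with $Z$ by setting $Y=j$ when $z_{j-1}<Z\le z_j$. Let $g$ be the piecewise linear function with $g(z_j)=j$ for $0\le j\le R-1$, extended by constants outside $[z_0,z_{R-1}]$. Then $g$ is nondecreasing, and
\begin{equation}\label{eq:round}
g(Z)\le Y\le g(Z)+1 .
\end{equation}
The slope of $g$ can decrease only at the points $z_j$ with $1\le j\le R-1$, where it drops by
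\[
\beta_j:=\Big(\frac1{z_j-z_{j-1}}-\frac1{z_{j+1}-z_j}\Big)_+ .
\]
Proposition~\ref{prop:threeterm} with $k=R-j+1$ is exactly \eqref{eq:slopehyp} for $(a,b,c)=(z_{j-1},z_j,z_{j+1})$. Hence $\beta_j\varphi(z_j)/(1+z_j^2)\le C_0\pi_j$.

We cancel each drop by a hinge function that vanishes at the origin:
\[
g_1(z):=g(z)+\sum_{j:z_j\ge0}\beta_j(z-z_j)_++\sum_{j:z_j<0}\beta_j(z_j-z)_+ .
\]
The function $g_1$ is convex, and $g_1\ge g$. For $t\ge0$, the standard bound $1-\Phi(t)\ge t\varphi(t)/(1+t^2)$ gives $\E[(Z-t)_+]\le\varphi(t)/(1+t^2)$. Therefore
\begin{equation}\label{eq:hinge}
\E[g_1(Z)-g(Z)]=\sum_j\beta_j\,\E[(Z-|z_j|)_+]\le C_0\sum_j\pi_j\le C_0 .
\end{equation}
Put $g_2(z):=\inf_{s\ge0}g_1(z+s)$. This function is convex and nondecreasing, and $g\le g_2\le g_1$ because $g$ is nondecreasing. By \eqref{eq:round} and \eqref{eq:hinge}, $\E|Y-g_2(Z)|\le C_0+1$. This proves \eqref{eq:rank} with $\psi(z):=R-g_2(-z)$ and $C:=C_0+1$.

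Finally, Jensen's inequality gives
\[
\E[Y]\ge\E[g(Z)]\ge\E[g_1(Z)]-C_0\ge g_1(0)-C_0=g(0)-C_0 .
\]
On the event $\{Z\le0\}$, which has probability $\frac12$, we thus have $Y\le g(0)+1\le\E[Y]+C$.
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}
Two known log-concavity theorems are limiting cases of our results. If $f$ indicates the spanning sets of a matroid of rank $R$, then $t^{-R}\E_{t\lambda}[f]$ converges to the basis polynomial as $t\to0$. So Theorem~\ref{thm:main} recovers its log-concavity~\cite{AOV}. Next, the Gaussian tail bound gives $\kappa(y)\ge-1/y$, so \eqref{eq:threeterm} implies $h_{k-2}h_k\le h_{k-1}^2$. Letting $p_1=\dots=p_n\to0$ recovers the log-concavity of the numbers of independent sets of each size~\cite{AHK}.

The usual consequences of Ehrhard's inequality~\cite{Kwapien,PV} now hold for spanning times, by the same argument as in Gaussian space.

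\begin{cor}
Let $\tau$ be the spanning time of a matroid of positive rank under independent exponential clocks, and let $m$ be its median. Then $m\le\E[\tau]$, and for every $t\ge0$,
\[
\Prob\Big[\tau\le m-t\sqrt{2\pi}\,\E[(\tau-m)_+]\Big]\le\Phi(-t).
\]
\end{cor}
\begin{proof}
Write $\tau=\psi(Z)$ as in the proof of Theorem~\ref{thm:window}. Then $m=\psi(0)$, and $\tau\ge m+sZ$, where $s>0$ is a supporting slope of $\psi$ at $0$. Hence $\E[\tau]\ge m$ and $\E[(\tau-m)_+]\ge s/\sqrt{2\pi}$. The event in question is therefore contained in $\{Z\le-t\}$.
\end{proof}

There is also a dual form of Theorem~\ref{thm:main}. A set is independent in a matroid exactly when its complement spans the dual. So, for every matroid that is not free, $\Phi^{-1}(\Prob[X\text{ is independent}])$ is a concave function of $(\log p_1,\dots,\log p_n)\in(-\infty,0)^n$.

We leave two questions open. By Theorem~\ref{thm:rank}, every weak limit of $(r(X)-a_N)/b_N$ with $b_N\to\infty$ is a concave nondecreasing function of $Z$. In contrast with spanning times, we do not know whether all such functions occur. We also do not know whether \eqref{eq:rank} extends to nonnegative combinations of rank functions with increments at most $1$. Their level sets need not be matroidal, so Theorem~\ref{thm:main} shows that such an extension cannot come from exact concavity of these level sets.

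\appendix
\section{The one-dimensional estimate}\label{app:estimate}
\begin{proof}[Proof of Lemma~\ref{lem:slope}]
Put $\delta:=b-a$ and $\eta:=\delta\sqrt{1+b^2}$, so that $\delta\le\eta$ and $|b|\delta\le\eta$. All implied constants below are universal. We have $\varphi(b+s)=\varphi(b)e^{-bs-s^2/2}$. Hence, for every sufficiently small universal $\eta_0\in(0,1)$,
\begin{equation}\label{eq:half}
\varphi(b+s)\ge\tfrac12\varphi(b)\qquad\text{whenever }|s|\sqrt{1+b^2}\le2\eta_0 .
\end{equation}

\textbf{Case 1}: $\eta\le\eta_0$. For $|s|\le\delta$ we have $\varphi(b+s)=\varphi(b)(1-bs+O(\eta^2))$. Therefore
\begin{align*}
\pi&=\delta\varphi(b)\big(1+\tfrac12b\delta+O(\eta^2)\big),\\
\Phi(b+\delta)-\Phi(b)&=\delta\varphi(b)\big(1-\tfrac12b\delta+O(\eta^2)\big),\\
a\pi/\varphi(a)&=(b-\delta)\delta\,(1+O(\eta))=b\delta+O(\eta^2).
\end{align*}
Inserting these expansions into \eqref{eq:slopehyp}, the first-order terms cancel, and we obtain
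\[
\Phi(c)-\Phi(b+\delta)\le K\delta\varphi(b)\eta^2
\]
with a universal constant $K$. Fix $\eta_0$ so that also $2K\eta_0^2<1$. By \eqref{eq:half}, $\varphi\ge\frac12\varphi(b)$ on $[b-\delta,b+2\delta]$. It follows that $c-b\le\delta(1+2K\eta^2)$ and $\pi\ge\frac12\delta\varphi(b)$. Consequently,
\[
\Big(\frac1\delta-\frac1{c-b}\Big)\frac{\varphi(b)}{1+b^2}\le\frac{2K\eta^2}{\delta}\cdot\frac{\varphi(b)}{1+b^2}=2K\delta\varphi(b)\le4K\pi .
\]

\textbf{Case 2}: $\eta>\eta_0$. Put $\delta_0:=\eta_0/\sqrt{1+b^2}<\delta$. By \eqref{eq:half}, $\pi\ge\frac12\delta_0\varphi(b)$. Hence
\[
\Big(\frac1\delta-\frac1{c-b}\Big)\frac{\varphi(b)}{1+b^2}\le\frac{\varphi(b)}{\delta_0(1+b^2)}=\frac{\delta_0\varphi(b)}{\eta_0^2}\le\frac{2}{\eta_0^2}\,\pi .
\]
The lemma follows with $C_0:=\max\{4K,2/\eta_0^2\}$.
\end{proof}

\end{document}
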